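# Searching Path-Decomposable Real Monge Arrays in Few Rounds Takes Nearly Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A multidimensional array is *path-decomposable* if it is a sum of two-dimensional Monge arrays, one for each pair of consecutive indices. Given an oracle for these Monge arrays, its minimum entry can be found in $O(n)$ sequential time, where $n$ is the sum of its side lengths. The known polylogarithmic-time parallel algorithms for real entries do about $n^2$ work. We show that this loss is unavoidable. For each fixed $0<\delta<1$, a randomized algorithm that runs in $R$ rounds, $2\le R\le n^{\delta^3/2000}$, needs $n^{2-\delta}$ queries. This holds even if it may ask arbitrary yes/no questions about each Monge array. The hard arrays have integer entries of $R^{O(1/\delta^2)}\lg n$ bits. It follows that the concave least-weight subsequence problem, with real weights given by an oracle, requires $n^{2-o(1)}$ work in polylogarithmic time. This matches repeated squaring. The construction also gives multipass streaming lower bounds for path problems.

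## 1 Introduction

### 1.1 Motivation

An array $W$ is *Monge* if $W(i,j)+W(i',j')\le W(i,j')+W(i',j)$ whenever $i<i'$ and $j<j'$. Aggarwal and Park [AP88] call an array *path-decomposable* if it has the form

$$A(i_0,\ldots,i_k)=W_1(i_0,i_1)+W_2(i_1,i_2)+\cdots+W_k(i_{k-1},i_k)\tag{1}$$

with every $W_t$ Monge. Its minimum entry is the weight of a shortest path through $k+1$ layers of vertices. If there are $n$ vertices in all, then $k$ successive row minima computations find this path after reading only $O(n)$ entries [AP88, Theorem 6].

Each of these computations needs the result of the previous one to decide what to read. To remove this dependence, Aggarwal and Park multiply entire arrays. This gives their polylogarithmic-time algorithm for inscribed polygons [AP88, Proposition 21], but, as they point out, the work becomes quadratic. This paper asks whether the savings of array-searching can be kept in a fast parallel algorithm, and shows that for general real entries they cannot.

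The following example contains the idea. Take three arrays of sizes $1\times D$, $D\times D$, and $D\times 1$. Let the first be very large except in column $x$, and let the last be very large except in row $y$. The shortest path then uses entry $(x,y)$ of the middle array. Thus $O(D)$ vertices perform a lookup in a table of size $D^2$, and an algorithm must either wait for the address or read most of the table. We nest this construction so that the result of one lookup becomes the address for another, while every array remains Monge.

### 1.2 Previous Results

The row minima of one Monge array can be found in linear time [AKMSW87]. They can also be found with linear work in polylogarithmic time. Raman and Vishkin [RV94] did this with randomization, and Ding [Di27] recently did it deterministically.

Searching (1) is a special case of the *concave least-weight subsequence problem* [HL87], which asks for a shortest path in a complete acyclic graph with Monge weights. (Some authors call this case convex.) Wilber [Wi88] solves it in $O(n)$ time. Repeated squaring of Monge arrays takes $O(\lg^2 n)$ time and $O(n^2\lg n)$ work [AP88, AKLMT89, AALM90]. Larmore and Przytycka [LP95] obtain $O(\sqrt n\lg n)$ time with $O(n^{3/2}\lg n)$ work. The algorithms of [DGS24] and [Di27] have nearly linear and linear work, respectively, but their time grows with the depth of the shortest path tree. Under the *inverse* Monge condition, Lam and Chan [LC93] achieve nearly linear work and polylogarithmic time together.

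The closest lower bound we know is Ding's [Di27]. It bounds the span of deterministic linear-work algorithms for a generalized recurrence in which each value passes through a black-box function. Problem (1) has no such function, only additions and minima. For general graphs, Mulmuley and Shah [MS01] give a logarithmic time lower bound for shortest paths on PRAMs without bit operations.

Our proof borrows several ideas. The hard function is an iterated addressing function, related to pointer chasing [NW93]. We analyze it with the density-restoring partitions of Göös, Pitassi, and Watson [GPW17], which Mao, Yang, and Zhang [MYZ25] applied to pointer chasing. Forcing paths to be straight by convexity is familiar from [Be46, CE06], and related graphs underlie the streaming bounds of [AR20, CKPSSY21]. Assadi, Chen, and Khanna [ACK19] use widely separated weights to order the stages of a minimum cut computation. Our three-part recursion has the shape of Bennett's reversible simulation [Be89].

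### 1.3 Main Results of this Paper

Section 2 defines the query model. Section 3 proves a tradeoff between rounds and communication for evaluating *address trees*.

Section 4 encodes an address tree in Monge arrays whose total side length is close to the square root of the size of the tree. It follows that finding the minimum of (1) in $R\ge2$ rounds, with randomization allowed, requires

$$n^2\big/\,2^{O(\lg^{2/3}n\,\lg^{1/3}R)}$$

queries. Thus $n^{o(1)}$ rounds require $n^{2-o(1)}$ queries, and $n^{2-\delta}$ queries require $n^{\Omega(\delta^3)}$ rounds.

Section 5 transfers these bounds to least-weight subsequences and to shortest paths with a prescribed number of links. For real weights given by an oracle, repeated squaring is therefore optimal among polylogarithmic-time algorithms, up to a factor of $n^{o(1)}$ in work. Section 6 records two by-products for streaming algorithms.

Two restrictions should be kept in mind. First, the entries of the hard arrays grow longer with $R$. For fixed $\delta$ and polylogarithmic $R$ they have polylogarithmically many bits, but we make no such claim for entries of $O(\lg n)$ bits. Second, the query bounds concern arrays given by an oracle. They do not constrain an algorithm that uses, say, the coordinates of a polygon.

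## 2 Chains and Rounds

A *chain* consists of nonempty finite ordered sets $V_0,\ldots,V_k$, called *layers*, and Monge arrays $W_t$ indexed by $V_{t-1}\times V_t$. Its *size* is $\sum_t|V_t|$. A *path* chooses one vertex in each layer and has weight (1). The *minimum* of the chain is the least weight of a path.

The Monge condition is preserved when we delete rows or columns, or add a function of the row alone or of the column alone. If the indices $p,q$ are real numbers, it is also preserved when we add a convex function of $q-p$.

A *query* names one array $W_t$. It asks either for an entry of $W_t$ or for the truth value of an arbitrary predicate of $W_t$. In each *round*, an algorithm conducts a separate dialogue with each array. The dialogue with $W_t$ may depend on all answers from earlier rounds and on the answers about $W_t$ in the current round. Computation is free. We count the worst-case total number of queries, and a randomized algorithm must be correct with probability at least $2/3$ on each input.

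This model is generous. An entire sequential row minima computation fits in one round, and each array may be preprocessed separately into any data structure, at a cost of one query for each bit later read from it.

**Observation 1** *A PRAM algorithm that reads the entries through an oracle and uses time $R$ and work $Q$ gives an algorithm with $R$ rounds and at most $Q$ queries.*

## 3 Address Trees

### 3.1 Basic Definitions

Let $\Sigma$ be an alphabet of even size $C$. In the *address tree* of height $L$, all leaves have depth $L$. Each internal node $v$ has one *key child* $\operatorname{key}(v)$ and $C$ *data children* $v_\sigma$, $\sigma\in\Sigma$. An input assigns a letter $\operatorname{val}(\ell)\in\Sigma$ to each leaf $\ell$. For an internal node we put

$$\operatorname{val}(v)=\operatorname{val}(v_\sigma),\qquad\text{where }\sigma=\operatorname{val}(\operatorname{key}(v)).$$

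The *natural evaluation* of $v$ recursively evaluates the key child and then the data child that it selects. If $v$ has height $h$, this reads $2^h$ leaves. The last of them is the *source* of $v$, and its letter is $\operatorname{val}(v)$.

The *class* of a node is the binary string describing the path to it from the root, with 0 for a key child and 1 for a data child. The natural evaluation of the root reads exactly one leaf $\ell_a$ of each class $a\in\{0,1\}^L$. If $a_j=1$, let

$$a^{(j)}=a_1\cdots a_{j-1}\,0\,1^{L-j}.$$

Then $\ell_{a^{(j)}}$ is the source of the key that selects the $j$-th step on the way to $\ell_a$.

A *protocol* has $2^L$ players, and player $a$ knows the letters at all leaves of class $a$. The players announce bits publicly. The bits announced so far determine the current round, the next speaker, and eventually the output. Within each round the players take their turns in *decreasing* lexicographic order. In particular, $a$ speaks before $a^{(j)}$.

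**Theorem 2** *Let $\psi:\Sigma\to\{0,1\}$ take each value $C/2$ times. Suppose an $R$-round protocol, possibly with public randomness, announces at most $Q$ bits and computes $\psi(\operatorname{val}(\mathrm{root}))$ with probability at least $2/3$ on a uniformly random input. Then*

$$Q\ \ge\ C^{\,L-2\sqrt{L\ln R}}\big/\,2^{2L+8}.$$

Subsection 3.2 shows that, with few rounds, some leaf $\ell_a$ must be found while most of its address is still unknown. Subsection 3.3 shows that this requires much communication.

### 3.2 Schedules

**Lemma 3** *Let $\tau:\{0,1\}^L\to\{1,\ldots,R,\infty\}$ satisfy $\tau(1^L)<\infty$. Let $g(a)$ be the number of indices $j$ with $a_j=1$ and $\tau(a^{(j)})\ge\tau(a)$. Then some $a$ with $\tau(a)<\infty$ has $g(a)\ge L-2\sqrt{L\ln R}$.*

**Proof** Fix $0<\xi<1$. Call nonnegative weights $u(1),\ldots,u(R)$ *sufficient* for $\tau$ if $u(\tau(a))\ge(1-\xi)^{-g(a)}$ whenever $\tau(a)<\infty$. We show by induction on $L$ that sufficient weights satisfy

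$$\sum_{t\le\tau(1^L)}u(t)\ \ge\ (1+\xi)^L.\tag{2}$$

This is clear for $L=0$. For $L\ge1$, let $r=\tau(1^L)$, $s=\tau(01^{L-1})$, and $G=(1+\xi)^{L-1}$. For $b\in\{0,1\}$, define $\tau_b(a)=\tau(ba)$, and let $g_b$ be the corresponding count. Then $g(0a)=g_0(a)$. Also, $g(1a)=g_1(a)+1$ if $\tau(1a)\le s$, and $g(1a)=g_1(a)$ otherwise.

Put $u'(t)=(1-\xi)u(t)$ for $t\le s$ and $u'(t)=u(t)$ for $t>s$. These weights are sufficient for $\tau_1$, so $\sum_{t\le r}u'(t)\ge G$. If $s\ge r$, this gives $\sum_{t\le r}u(t)\ge G/(1-\xi)\ge(1+\xi)G$. If $s<r$, the induction hypothesis also applies to $\tau_0$ with the weights $u$, and

$$\sum_{t\le r}u(t)=\sum_{t\le r}u'(t)+\xi\sum_{t\le s}u(t)\ \ge\ (1+\xi)G.$$

This proves (2).

Let $\gamma$ be the largest $g(a)$ with $\tau(a)<\infty$. The constant weights $(1-\xi)^{-\gamma}$ are sufficient. By (2) and Bernoulli's inequality,

$$R(1-\xi)^{L-\gamma}\ \ge\ (1-\xi^2)^L\ \ge\ (1-\xi)^{\xi L}.$$

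Since $-\ln(1-\xi)\ge\xi$, we get $L-\gamma\le\xi L+(\ln R)/\xi$. If $0<\ln R<L$, take $\xi=\sqrt{(\ln R)/L}$. If $R=1$, let $\xi\to0$. If $\ln R\ge L$, the lemma is trivial. ■

### 3.3 Protocols

By fixing its random choices, we may assume that the protocol is deterministic. Let $\epsilon=2^{-L-3}$. Consider a set $\Omega$ of assignments to one player's leaves. Some of these leaves are declared *fixed* and have the same letter throughout $\Omega$; the others are *free*. We call $\Omega$ *spread* if, for every set $J$ of free leaves, each assignment to $J$ occurs in at most a fraction $(2^\epsilon/C)^{|J|}$ of $\Omega$. The next lemma is the partition argument of [GPW17], with the parameters we need.

**Lemma 4** *The transcript can be extended after each bit so that the following hold.*

1. *Given the extended transcript so far, the input is uniform on a product $\prod_a\Omega_a$ of spread sets.*
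2. *A leaf of class $a$ becomes fixed only when player $a$ speaks, and it then stays fixed.*
3. *The expected number of leaves ever fixed is at most $3Q/\epsilon$.*

**Proof** Initially all leaves are free. When player $a$ announces a bit, $\Omega_a$ shrinks to a subset $Y$. We partition $Y$ by repeating the following step on the remaining set $Y'$. Choose a maximal set $J$ of free leaves for which some assignment occurs in at least a fraction $(2^\epsilon/C)^{|J|}$ of $Y'$. (The empty set has this property.) Remove the elements with that assignment as one part.

The extended transcript names the part containing the player's input. That part becomes $\Omega_a$, and its set $J$ becomes fixed. By maximality the part is spread. Since it depends only on the speaker's input and the earlier extended transcript, statements 1 and 2 hold.

Let $f_a$ count the free leaves of class $a$, and let $\Phi=\sum_a\lg(C^{f_a}/|\Omega_a|)$. This quantity starts at zero and is never negative. Passing to $Y$ increases it, in expectation, by the entropy of the bit, which is at most 1. Passing to the part increases it by at most $\lg(|Y|/|Y'|)-\epsilon|J|$.

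List the elements of $Y$ in reverse order of removal. The $i$-th element is removed when $|Y'|\ge i$, so the mean of $\lg(|Y|/|Y'|)$ is at most

$$\frac1{|Y|}\sum_{i=1}^{|Y|}\lg\frac{|Y|}{i}\ \le\ \lg e\ <\ 2.$$

Thus each bit increases $\Phi+\epsilon\cdot(\text{number of fixed leaves})$ by at most 3 in expectation. Statement 3 follows. ■

**Lemma 5** *Condition on the extended transcript up to any step. Let $v_1,\ldots,v_s$ be nodes with disjoint subtrees and heights $h_i$ satisfying $\sum_i2^{h_i}\le2^L$, and let $T_1,\ldots,T_s\subseteq\Sigma$. The probability that every $v_i$ has a free source and a value in $T_i$ is at most $2^{1/8}\prod_i(|T_i|/C)$.*

**Proof** First suppose that the free leaves are independent and uniform. Carry out the natural evaluations of $v_1,\ldots,v_s$ in turn. The source of $v_i$ is identified before it is read. If it is free, its letter is uniform given everything read earlier. So the probability is at most $\prod_i(|T_i|/C)$.

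These evaluations read at most $2^L$ leaves. Hence the event is a disjoint union of events that each specify at most $2^L$ letters. Under a product of spread sets, each of these has at most $2^{\epsilon2^L}=2^{1/8}$ times the probability it has when the free leaves are independent and uniform. ■

**Proof of Theorem 2** Apply Lemma 5 to the root at the end of the protocol. The probability that the output is correct and the source of the root is free is at most $2^{1/8}/2<0.546$. So the source of the root is fixed with probability at least $0.12$.

Put $\theta=L-2\sqrt{L\ln R}$. Consider a leaf $\ell$ just after it becomes fixed. A step from $v$ to a data child $v_\sigma$ on the path to $\ell$ is *guessed* if $\operatorname{key}(v)$ has value $\sigma$ and its source is free at that moment. Call $\ell$ *lucky* if at least $\theta$ of its steps are guessed.

The keys belonging to these data steps have disjoint subtrees and distinct heights less than $L$. Also, the extended transcript determines which leaves have just been fixed. By Lemma 5 and a union bound over sets of steps, each such leaf is lucky with conditional probability at most $2^{L+1/8}C^{-\theta}$. By Lemma 4, the expected number of lucky leaves is at most

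$$(3Q/\epsilon)\,2^{L+1/8}\,C^{-\theta}\ \le\ 27\cdot4^L\,Q\,C^{-\theta}.$$

Now take any input for which the source of the root is eventually fixed. Let $\tau(a)$ be the round in which $\ell_a$ is fixed, or $\infty$ if it never is. Suppose $\tau(a)<\infty$, $a_j=1$, and $\tau(a^{(j)})\ge\tau(a)$. Since $a$ speaks before $a^{(j)}$ in each round, $\ell_{a^{(j)}}$ is still free when $\ell_a$ is fixed. So the $j$-th step toward $\ell_a$ is guessed. By Lemma 3, some $\ell_a$ is lucky.

Therefore $0.12\le27\cdot4^LQC^{-\theta}$, which gives the theorem. ■

## 4 Path-Decomposable Arrays

### 4.1 Encoding an Address Tree

Fix an even integer $D\ge2$. Let $S=4D$ and $\Sigma=\{0,\ldots,D-1\}^2$, and define

$$\kappa_0=1,\qquad \kappa_h=3S^2\kappa_{h-1}(D^2\kappa_{h-1}+1).$$

Since $\kappa_h\le96D^4\kappa_{h-1}^2$, we have $\lg\kappa_h=O(2^h\lg D)$.

A *gadget of height $h$ and width $m$* is a chain of $3^h$ arrays whose layers are fixed sets of multiples of $(3S)^{-h}$ in $[0,m)$. Its first and last layers are $\{0,\ldots,m-1\}$. Its entries depend on the input to the address tree, and its arrays must be Monge for every input.

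The *slope* of a step from $p$ to $q$ is $3^h(q-p)$. Thus the slopes of a path from $X$ to $Y$ have mean $Y-X$. The path is *straight* if all of them are within $1/2$ of $Y-X$.

**Lemma 6** *Let $m$ and $U$ be positive integers. For $0\le X,Y<m$, let $v_{XY}$ be a node of height $h$ and let $\psi_{XY}:\Sigma\to\{0,\ldots,U\}$. Suppose these nodes, which need not be distinct, all have the same class. Then there is a gadget of height $h$ and width $m$ with the following properties.*

1. *For every input, the least weight of a path from $X$ to $Y$ is*
$$\kappa_hU(Y-X)^2+\psi_{XY}(\operatorname{val}(v_{XY})),$$
*and a straight path attains it.*
2. *Each entry is a known function of the letter at one known leaf. The leaves used by any one array have the same class.*
3. *Each entry is a multiple of $(3S)^{-h}$ and has absolute value at most $\kappa_hUM^2$, where $M=m(3S)^h$.*

**Proof** We use induction on $h$. For $h=0$, take the single array given by statement 1. In each Monge inequality the quadratic term leaves a slack of at least $2U$, and the $\psi$ terms use at most $2U$. The other statements are immediate.

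For $h\ge1$, put

$$\lambda=\kappa_{h-1}U,\qquad V=\lambda D^2+U,\qquad \mu=\kappa_{h-1}V.$$

Then $\lambda\le V\le\mu$ and $\kappa_hU=3S^2\mu$.

*The three parts.* We use three gadgets of height $h-1$ and width $3Sm$. The left and right ones are built with $V$ in place of $U$, so their quadratic coefficient is $\mu$. The middle one is built with $U$, so its coefficient is $\lambda$.

For each pair $(X,Y)$, let $\alpha=2X+Y$ and $\beta=X+2Y$. For all $0\le x,y<D$, assign nodes and functions as follows, where $(x^*,y^*)$ denotes the argument of the function.

| part | pair of endpoints | node | function |
|---|---|---|---|
| left | $(3SX,\ S\alpha+x)$ | $\operatorname{key}(v_{XY})$ | $\lambda(D^2-(y^*-x^*)^2)$ if $x=x^*$; otherwise $V$ |
| middle | $(S\alpha+x,\ S\beta+y)$ | $(v_{XY})_{(x,y)}$ | $\psi_{XY}$ |
| right | $(S\beta+y,\ 3SY)$ | $\operatorname{key}(v_{XY})$ | $0$ if $y=y^*$; otherwise $V$ |

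Each of $(X,\alpha)$, $(\alpha,\beta)$, and $(\beta,Y)$ determines $(X,Y)$, so these assignments do not conflict. Every other pair receives the zero function and any node of the appropriate class. The induction hypothesis supplies the three gadgets.

*Joining the parts.* Concatenate the gadgets. In the two outer layers keep only the multiples of $3S$. In the two shared layers, which we call *junctions*, keep only the integers whose residue modulo $S$ is less than $D$. Then divide all coordinates by $3S$. The result has the required layers, and each new slope is the old slope divided by $S$. We continue to name junction vertices by their old coordinates.

Let

$$\phi(z)=\max_{c\in\mathbb Z}\,(2cz-c^2).$$

This function is convex and satisfies $0\le\phi(z)\le z^2$. It equals $2cz-c^2$ when $c$ is an integer with $|z-c|\le1/2$. We make two adjustments to the weights.

- To each step of the middle part, with new slope $z$, add $(\mu-\lambda)S^2\phi(z)/3^{h-1}$.
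- From each step entering a vertex of residue $x$ in the first junction, subtract $\mu x^2$. From each step entering a vertex of residue $y$ in the second junction, subtract $\mu y^2+\lambda D^2$.

Both adjustments preserve the Monge condition and are independent of the input. So we have a gadget satisfying statement 2.

*Shortest paths.* Fix $X$ and $Y$. Consider the paths through arbitrary junction vertices $S\alpha'+x$ and $S\beta'+y$, where $0\le x,y<D$. In old coordinates, the displacement across part $i$ is $Sc_i+e_i$, where

$$(c_1,c_2,c_3)=(\alpha'-3X,\ \beta'-\alpha',\ 3Y-\beta'),\qquad (e_1,e_2,e_3)=(x,\ y-x,\ -y).$$

A straight path across part $i$ has all its new slopes within $(|e_i|+1/2)/S<1/4$ of $c_i$.

By Jensen's inequality, the first adjustment adds at least

$$(\mu-\lambda)S^2\phi(c_2+e_2/S)=(\mu-\lambda)(S^2c_2^2+2Sc_2e_2)$$

to any path across the middle part. Equality holds for straight paths, since $\phi$ is affine within distance $1/2$ of $c_2$. By induction, the least weight through the chosen junction vertices is therefore attained by three straight pieces. It equals

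$$\mu\sum_{i=1}^3(S^2c_i^2+2Sc_ie_i)+\lambda(e_2^2-D^2)+F_1+F_2+F_3,$$

where $F_i\ge0$ is the function value belonging to the endpoints of part $i$.

Write $c_i=Y-X+d_i$. Since $\sum d_i=\sum e_i=0$, this weight is $3S^2\mu(Y-X)^2+E$, where

$$E=\mu S^2\sum_{i=1}^3\Big(d_i^2+\frac{2d_ie_i}{S}\Big)+\lambda(e_2^2-D^2)+F_1+F_2+F_3.$$

Let $(x^*,y^*)=\operatorname{val}(\operatorname{key}(v_{XY}))$. There are three cases.

(i) Some $d_i$ is nonzero. Then at least two are. Since $|2e_i/S|\le1/2$, each nonzero $d_i$ contributes at least $1/2$ to the sum. So $E\ge\mu S^2-\lambda D^2\ge U$.

(ii) All $d_i$ vanish and $(x,y)\ne(x^*,y^*)$. Then $\alpha'=\alpha$ and $\beta'=\beta$, so the table applies, and $F_1$ or $F_3$ equals $V$. So $E\ge V-\lambda D^2=U$.

(iii) All $d_i$ vanish and $(x,y)=(x^*,y^*)$. Then $F_1$ cancels $\lambda(e_2^2-D^2)$ and $F_3=0$. So $E=F_2=\psi_{XY}(\operatorname{val}(v_{XY}))\le U$.

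Thus case (iii) attains the minimum. Its path is straight, because every $c_i$ equals $Y-X$. This proves statement 1.

*Sizes of entries.* Each new slope $z$ is a multiple of $S^{-h}$, and hence so is $\phi(z)$. This gives the divisibility in statement 3. The old entries have absolute value at most $\mu M^2$. The first adjustment is at most $\mu S^2(3^hm)^2\le\mu M^2$, and the second is at most $2\mu D^2\le\mu M^2$. Finally, $3\mu\le\kappa_hU$. ■

### 4.2 The Lower Bound

**Theorem 7** *Let $L\ge1$ and $n\ge72^L$. Every $R$-round randomized algorithm that computes the minimum of a chain of size at most $n$ makes at least*

$$\frac{n^{\,2-4\sqrt{(\ln R)/L}}}{2^{15L+9}\,\lg n}$$

*queries. This holds even for chains of $3^L$ arrays with one-vertex end layers and integer entries of $O(2^L\lg n)$ bits.*

**Proof** Let $D$ be the largest even integer not exceeding $n^{1/L}/36$. Then $D\ge2$ and $D\ge n^{1/L}/72$. Let $\psi(x,y)=x\bmod2$. Apply Lemma 6 to the root, with $h=L$ and $m=U=1$, and multiply all entries by $(3S)^L$.

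The resulting chain has size at most $(3^L-1)(3S)^L+2\le(36D)^L\le n$. Its entries are integers of $O(2^L\lg D)$ bits, and its minimum is $(3S)^L\psi(\operatorname{val}(\mathrm{root}))$.

An algorithm for this chain gives a protocol with the same number of rounds. By Lemma 6(2), each array is known to one player. In each round, each player uses its turn to carry out the dialogues for its own arrays. It answers a predicate with one bit. It answers an entry query by announcing the relevant letter, which takes at most $2\lg n$ bits.

By Theorem 2 with $C=D^2$, the number of bits required is at least

$$\frac{D^{\,2L-4\sqrt{L\ln R}}}{2^{2L+8}}\ \ge\ \frac{n^{\,2-4\sqrt{(\ln R)/L}}}{2^{15L+8}}.\tag{3}$$

Here we used $n^{1/L}/72\le D\le n^{1/L}$ and $4\cdot72^2<2^{15}$. Dividing by $2\lg n$ completes the proof. ■

**Corollary 8** *Fix $0<\delta<1$. For sufficiently large $n$ and $2\le R\le n^{\delta^3/2000}$, computing the minimum of a chain of size at most $n$ in $R$ rounds requires $n^{2-\delta}$ queries. The hard chains have $R^{O(1/\delta^2)}$ arrays and integer entries of $R^{O(1/\delta^2)}\lg n$ bits.*

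**Proof** Take $L=\lceil64(\ln R)/\delta^2\rceil$. Then $2^L\le2R^{45/\delta^2}\le2n^{0.0225\delta}$, so $72^L\le n$ for large $n$. The numerator in Theorem 7 is at least $n^{2-\delta/2}$, and the denominator is $o(n^{\delta/2})$. ■

Throughout this range the entries have $O(n^{\delta/40})$ bits.

**Corollary 9** *For $R\ge2$, computing the minimum of a real chain of size at most $n$ in $R$ rounds requires $n^2/2^{O(\lg^{2/3}n\,\lg^{1/3}R)}$ queries.*

**Proof** Take $L=\lceil\lg^{2/3}n\,\lg^{1/3}R\rceil$. If $72^L\le n$, apply Theorem 7. Otherwise $L=\Omega(\lg n)$, and the bound is trivial. ■

An algorithm that reports a shortest path can also report its weight, using one more round and one more query per array. So finding the path is essentially as hard. The bounds also hold for the cycle-decomposable arrays of [AP88], since the array that closes the cycle may be zero.

## 5 Dynamic Programming

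In the concave least-weight subsequence problem, an oracle supplies weights $w(i,j)$ for $1\le i<j\le n$. They satisfy $w(i,j)+w(i',j')\le w(i,j')+w(i',j)$ for $i<i'<j<j'$. We must compute $f(n)$, where

$$f(1)=0,\qquad f(j)=\min_{i<j}\,\{f(i)+w(i,j)\}.$$

In this section a round is a batch of queries for values of $w$.

**Theorem 10** *The query bounds of Corollaries 8 and 9 hold for the concave least-weight subsequence problem. They also hold when the number of links in the path is prescribed.*

**Proof** Take a hard chain from Theorem 7, and let $B\ge1$ be the known bound on the absolute values of its entries. Append one-vertex layers and zero arrays until it has exactly $n$ vertices. Number the vertices layer by layer. Give the vertex of rank $r$ in layer $t$, where $0\le r<n$, the position $P=2nt+r$.

Call $(i,j)$ an *arc* if $j$ lies in the layer immediately after that of $i$. Define

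$$\chi(z)=\max\{|z-2n|-n,\ 0\}^2.$$

Then $\chi(P(j)-P(i))$ is zero for arcs and a positive integer for all other pairs. Let $w(i,j)$ be the chain's entry if $(i,j)$ is an arc, and let it be $4nB\,\chi(P(j)-P(i))$ otherwise.

Consider $i<i'<j<j'$. If all four pairs in the Monge inequality are arcs, they belong to one array, and the inequality holds. Otherwise, the convex function $\chi$ is not affine on the interval from $P(j)-P(i')$ to $P(j')-P(i)$. The other two differences lie in the interior of this interval and have the same sum as its endpoints. So the $\chi$ terms satisfy the inequality strictly. Since their values are integers, they leave a slack of at least $4nB$, of which the chain's entries use at most $4B$. Thus $w$ is Monge.

A path that uses a non-arc weighs at least $3nB$, while a path of arcs weighs at most $nB$. Hence $f(n)$ is the minimum of the chain, and the number of links in an optimal path is known in advance. Each query to $w$ requires at most one query to the chain. ■

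With Observation 1, this gives:

**Corollary 11** *Any randomized PRAM algorithm that solves the concave least-weight subsequence problem in $n^{o(1)}$ time, for real weights given by an oracle, does $n^{2-o(1)}$ work.*

Repeated squaring matches this bound up to the factor $n^{o(1)}$. We do not know the true tradeoff when the number of rounds is a fixed power of $n$, and we have not tried to optimize the exponent in Corollary 8.

## 6 Finding Paths in Streams

A streaming algorithm reads the edges of a graph in a worst-case order, which is the same in each of $R$ passes, and keeps $s$ bits of memory. It may be randomized, with success probability at least $2/3$.

For comparison, reachability is known to need $\Omega(\lg n/\lg\lg n)$ passes with nearly linear memory [GO16], and $n^{2-o(1)}$ memory with $o(\sqrt{\lg n})$ passes [CKPSSY21]. Polynomial pass bounds are known for minimum $s$-$t$ cuts with exponentially large capacities [ACK19]. We include the two results below because they follow quickly from our construction, without claiming that they are the best available.

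**Observation 12** *Suppose that each potential edge of a graph, with its weight, is determined by the leaves of one class. Then an $R$-pass algorithm with $s$ bits of memory gives an $R$-round protocol with at most $R\,2^Ls$ bits.*

Indeed, we present the edges in decreasing order of class, and each player announces the memory contents after processing its edges.

### 6.1 Weighted Graphs

**Corollary 13** *For $\delta$, $n$, and $R$ as in Corollary 8, computing the exact distance between two vertices of an $n$-vertex undirected graph in $R$ passes requires $n^{2-\delta}$ bits of memory. The hard graphs have positive integer weights of $R^{O(1/\delta^2)}\lg n$ bits.*

**Proof** Regard the hard chain as an undirected graph and add $4nB$ to every weight, with $B$ as above. A shortest path between the end vertices then visits each layer exactly once. Apply Observation 12 and (3). For the value of $L$ in Corollary 8, we have $R\,2^{16L+8}=o(n^{\delta/2})$. ■

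### 6.2 Unweighted Graphs

If the Monge condition is not required, spheres can replace the convex weights, as in [Be46].

**Proposition 14** *Fix $0<\delta<1$. For sufficiently large $n$, deciding whether one given vertex reaches another in an $n$-vertex directed acyclic graph, with $n^{2-\delta}$ bits of memory, requires $2^{\Omega(\delta^3\sqrt{\lg n})}$ passes.*

**Proof** Let $r=\lceil36/\delta\rceil$ and $D=3^{rL}$, where $L$ is large. For $x,y\in\{0,\ldots,D-1\}^r$, the triple $(\|x\|^2,\|y-x\|^2,\|y\|^2)$ takes at most $(rD^2)^3$ values. So it is constant on some set $\Sigma$ of pairs $(x,y)$ of even size $C\ge D^{2r-7}$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the sets of vectors $x$, $y-x$, $-y$ arising from $\Sigma$.

Let $\Gamma\subseteq\mathbb Z^p$ consist of vectors of equal length. A *request* of height $h$ is a pair $(X,c)\in\mathbb Z^p\times\Gamma$, with *start* $X$ and *end* $X+3^hc$. It carries a node of height $h$ and a predicate on $\Sigma$. Given finitely many distinct requests whose nodes have one class, we construct a layered graph with $3^h$ layers of edges such that:

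- its first and last layers are the starts and the ends;
- each edge changes the first $p$ coordinates by an element of $\Gamma$;
- the presence of each edge depends on one leaf; and
- the start of a request reaches its end exactly when its predicate holds at the value of its node.

For $h=0$, include the edge from $X$ to $X+c$ when the predicate holds. For $h\ge1$, let $K=3^{h-1}$. For each request $(X,c)$ with node $v$, and each $(x,y)\in\Sigma$, form the following requests of height $h-1$.

| part | start | direction | node | predicate of $(x^*,y^*)$ |
|---|---|---|---|---|
| left | $(X,0)$ | $(c,x)$ | $\operatorname{key}(v)$ | $x=x^*$ |
| middle | $(X+Kc,Kx)$ | $(c,y-x)$ | $v_{(x,y)}$ | the original predicate |
| right | $(X+2Kc,Ky)$ | $(c,-y)$ | $\operatorname{key}(v)$ | $y=y^*$ |

Within each part, a new request determines $(X,c)$, so repeated requests carry the same node and predicate and can be merged. Build the three graphs recursively, with direction sets $\Gamma\times\Gamma_i$. The ends of each part are the starts of the next, so we can concatenate them. We identify $(X,0)$ with $X$ in the outer layers.

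Only the last property needs proof. Along a path from $X$ to $X+3Kc$, the steps in the first $p$ coordinates have length $\|c\|$ and mean $c$. So they all equal $c$. The path therefore passes through $(X+Kc,Kx)$ and $(X+2Kc,Ky)$ for some $x\in\Gamma_1$ and $-y\in\Gamma_3$. By induction, both outer parts can be crossed exactly when $(x,y)=\operatorname{val}(\operatorname{key}(v))$. In that case the middle part can be crossed exactly when the original predicate holds at $\operatorname{val}(v)$.

Begin with $p=0$ and one request, carrying the root and a predicate that holds on half of $\Sigma$. In the old coordinates, each new request lies on the segment joining the start and end of the request that produced it. Hence, after padding with zeros, every vertex has $rL$ integer coordinates in $[0,3^{L-1}D)$. The number of vertices is at most

$$(3^L+1)(3^{L-1}D)^{rL}\ \le\ D^{(r+1)L}=3^{r(r+1)L^2}.$$

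Choose the largest $L$ for which the right side is at most $n$. Then $L=\Theta(\delta\sqrt{\lg n})$ and $D^{(r+1)L}=n^{1-o(1)}$, so $C^L\ge n^{2-\delta/4-o(1)}$. If $\ln R\le\delta^2L/256$, Theorem 2 and Observation 12 give

$$s\ \ge\ \frac{C^{(1-\delta/8)L}}{R\,2^{3L+8}}\ \ge\ n^{2-\delta/2-o(1)}\ >\ n^{2-\delta}.\qquad\blacksquare$$

## References

[AKMSW87] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, R. Wilber, "Geometric Applications of a Matrix-Searching Algorithm," Algorithmica, Vol. 2, 1987.

[AP88] A. Aggarwal, J. Park, "Notes on Searching in Multidimensional Monotone Arrays," Proc. 29th IEEE FOCS, 1988.

[AALM90] A. Apostolico, M.J. Atallah, L.L. Larmore, S. McFaddin, "Efficient Parallel Algorithms for String Editing and Related Problems," SIAM J. on Computing, Vol. 19, 1990.

[ACK19] S. Assadi, Y. Chen, S. Khanna, "Polynomial Pass Lower Bounds for Graph Streaming Algorithms," Proc. ACM STOC, 2019.

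[AR20] S. Assadi, R. Raz, "Near-Quadratic Lower Bounds for Two-Pass Graph Streaming Algorithms," Proc. IEEE FOCS, 2020.

[AKLMT89] M.J. Atallah, S.R. Kosaraju, L.L. Larmore, G.L. Miller, S.-H. Teng, "Constructing Trees in Parallel," Proc. ACM SPAA, 1989.

[Be46] F.A. Behrend, "On Sets of Integers Which Contain No Three Terms in Arithmetical Progression," Proc. National Academy of Sciences, Vol. 32, 1946.

[Be89] C.H. Bennett, "Time/Space Trade-Offs for Reversible Computation," SIAM J. on Computing, Vol. 18, 1989.

[CKPSSY21] L. Chen, G. Kol, D. Paramonov, R.R. Saxena, Z. Song, H. Yu, "Almost Optimal Super-Constant-Pass Streaming Lower Bounds for Reachability," Proc. ACM STOC, 2021.

[CE06] D. Coppersmith, M. Elkin, "Sparse Sourcewise and Pairwise Distance Preservers," SIAM J. on Discrete Math., Vol. 20, 2006.

[Di27] X. Ding, "Optimal Deterministic Parallel Search in Totally Monotone Matrices," arXiv:2612.46010.

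[DGS24] X. Ding, Y. Gu, Y. Sun, "Parallel and (Nearly) Work-Efficient Dynamic Programming," Proc. ACM SPAA, 2024; arXiv:2404.16314.

[GPW17] M. Göös, T. Pitassi, T. Watson, "Query-to-Communication Lifting for BPP," Proc. IEEE FOCS, 2017.

[GO16] V. Guruswami, K. Onak, "Superlinear Lower Bounds for Multipass Graph Processing," Algorithmica, Vol. 76, 2016.

[HL87] D.S. Hirschberg, L.L. Larmore, "The Least Weight Subsequence Problem," SIAM J. on Computing, Vol. 16, 1987.

[LC93] T.W. Lam, K.-F. Chan, "Finding Least-Weight Subsequences with Fewer Processors," Algorithmica, Vol. 9, 1993.

[LP95] L.L. Larmore, T.M. Przytycka, "Constructing Huffman Trees in Parallel," SIAM J. on Computing, Vol. 24, 1995.

[MYZ25] X. Mao, G. Yang, J. Zhang, "Gadgetless Lifting Beats Round Elimination: Improved Lower Bounds for Pointer Chasing," Proc. ITCS, 2025.

[MS01] K. Mulmuley, P. Shah, "A Lower Bound for the Shortest Path Problem," J. of Computer and System Sciences, Vol. 63, 2001.

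[NW93] N. Nisan, A. Wigderson, "Rounds in Communication Complexity Revisited," SIAM J. on Computing, Vol. 22, 1993.

[RV94] R. Raman, U. Vishkin, "Optimal Randomized Parallel Algorithms for Computing the Row Maxima of a Totally Monotone Matrix," Proc. ACM-SIAM SODA, 1994.

[Wi88] R. Wilber, "The Concave Least-Weight Subsequence Problem Revisited," J. of Algorithms, Vol. 9, 1988.
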